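# Sharp Complexity Exponents for Equilibrium Problems with a Hölder Continuous Relaxed Monotone Mapping in a Hilbert Space

Claude

*Autonomous unpublished manuscript*

We introduce a multilevel method for an equilibrium problem on a bounded closed convex set, given by a known monotone bifunction and a mapping $T$ with $\langle Tx-Ty,x-y\rangle\ge-\|P(x-y)\|^p$. Here $P$ is a known orthogonal projection of fixed rank $k\ge1$. For $1<p\le2$ and $T$ Hölder continuous with exponent $\nu\le p-1$, we determine, up to logarithmic factors, the worst-case number of evaluations of $T$ needed to reach accuracy $\varepsilon$. The method is deterministic, and the lower bound holds for randomized methods. For Lipschitz mappings and $p=2$ the number is $\varepsilon^{-\max\{(k+1)/2,\,k-1\}}$. In that case, for $k\ge3$, the infinite-dimensional problem has the same exponent as Brouwer's problem in $\mathbb R^k$.

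## 1. Introduction

In what follows, $H$ is a real Hilbert space with closed unit ball $\mathbb B$, and $C\subset\mathbb B$ is nonempty, closed, and convex. Other bounded sets are reduced to this case by scaling. The bifunction $\Phi:C\times C\to\mathbb R$ satisfies the standard conditions (A1)–(A4) recalled in Section 2.

Following Fang and Huang [1], a mapping $T:C\to H$ is called relaxed $\eta$-$\alpha$ monotone if
$$\langle Tx-Ty,\eta(x,y)\rangle\ge\alpha(x-y),\quad\forall x,y\in C,\tag{1.1}$$
where $\eta:C\times C\to H$, and $\alpha:H\to\mathbb R$ is positively homogeneous of degree $p>1$. Their existence theory assumes that $\alpha$ is weakly lower semicontinuous, and it allows $\alpha$ to be negative. Wang, Marino, and Wang [2] studied the problem
$$\text{Find }z\in C\text{ such that }\ \Phi(z,y)+\langle Tz,\eta(y,z)\rangle+\langle Az,y-z\rangle\ge0,\quad\forall y\in C,\tag{1.2}$$
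where $A$ is inverse-strongly monotone, together with fixed point constraints. Their convergence theorem assumes $\eta(x,y)=-\eta(y,x)$ and $\alpha(x-y)+\alpha(y-x)\ge0$, which make the left side of (1.1) nonnegative. It gives no rate, and each step solves an auxiliary equilibrium problem involving $T$. This leaves the question of how much it costs to solve a relaxed monotone problem when $\alpha$ really is negative.

Weak lower semicontinuity and homogeneity force $\alpha(z)\ge-\rho\|Pz\|^p$ for some orthogonal projection $P$ of finite rank (Lemma 2.1). Moreover, for $\eta(x,y)=x-y$, a degree $p>2$ forces monotonicity. We therefore fix $1<p\le2$, $0<\nu\le1$, and a projection $P$ of rank $k\ge1$. We denote by $\mathcal T(k,p,\nu)$ the class of mappings $T:C\to H$ such that
$$\|Tx-Ty\|\le\|x-y\|^\nu,\qquad\langle Tx-Ty,x-y\rangle\ge-\|P(x-y)\|^p,\quad\forall x,y\in C.\tag{1.3}$$
A basic example, up to a constant factor, is $T=T_0+g\circ P$, where $T_0$ is monotone, $g$ maps $PH$ into itself, and both are Hölder continuous with exponent $p-1$. Another, with $p=2$ and $\nu=1$, comes from a minimax problem with Lipschitz gradient that is concave in the maximizing variable and has $k$ minimizing variables.

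A point $x\in C$ is an *$\varepsilon$-solution* if
$$\Phi(x,y)+\langle Tx,y-x\rangle\ge-\varepsilon,\quad\forall y\in C.\tag{1.4}$$
A *method* knows $C,\Phi,P,p,\nu,\varepsilon$ and evaluates $T$ at adaptively chosen points of $C$. As usual in information-based complexity, only these evaluations are counted.

Two extreme cases are well understood. For monotone Lipschitz mappings the complexity is of order $\varepsilon^{-1}$, up to logarithms; see [3, 4], and [5] for higher-order oracles. For arbitrary Lipschitz mappings in $\mathbb R^k$, $k\ge2$, one has Brouwer's problem, whose complexity is of order $\varepsilon^{-(k-1)}$; see [6–8]. Methods such as [9, 10] go beyond monotonicity by assuming a Minty solution, which a mapping satisfying (1.3) need not have. Nonconvexity of low rank has been exploited for quadratic programs and bimatrix games [11–13], where the mapping is affine and explicitly given. We know of no earlier matching bounds for (1.3).

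In this paper, we prove that for $0<\nu\le p-1$ the worst-case complexity of $\mathcal T(k,p,\nu)$ is $\varepsilon^{-\gamma}$, up to logarithmic factors, where
$$\gamma=2+\max\Big\{\frac{k-k_*}{p},\ \frac{k-k_*}{p-1}\Big\},\qquad k_*=1+\frac{2\nu p}{1+\nu}.\tag{1.5}$$
For $p=2$ and $\nu=1$, this gives $\gamma=1,\frac32,2,3,4,\dots$ for $k=1,2,3,4,5,\dots$. Solving one monotone problem at each point of a Brouwer search would suggest the exponent $k$. In fact, for $k\ge3$, the infinite-dimensional monotone part does not raise the Brouwer exponent at all.

The method treats the $k$ nonmonotone coordinates as a parameter and works on finer and finer grids. On each grid it adds a regularizing term that is weak along the nearby solutions from the previous grid and strong in all other directions. The subproblems then become cheaper as they become more numerous.

We also treat Lipschitz mappings that are merely monotone along $\ker P$, a property expressed by (3.15) below. Their exponent is $\max\{k,2k-2\}$. Finally, we apply the upper bound to (1.2) under a Hölder condition on the data.

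## 2. Preliminaries

We identify $PH$ with $\mathbb R^k$. Constants denoted by $c$, or implied by $O$ and $\asymp$, depend only on $k,p,\nu$. The symbol $\tilde O$ also hides a power of $\log(1/\varepsilon)$ depending only on $k,p,\nu$. The conditions on $\Phi$ are as follows:

- (A1) $\Phi(x,x)=0$;
- (A2) $\Phi(x,y)+\Phi(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}\Phi(tz+(1-t)x,y)\le\Phi(x,y)$;
- (A4) $\Phi(x,\cdot)$ is convex and lower semicontinuous.

Put $Mx=\{f\in H:\Phi(x,y)\ge\langle f,y-x\rangle,\ \forall y\in C\}$ for $x\in C$, and $Mx=\emptyset$ otherwise. By (A2), $M$ is monotone. For each $x\in H$ there is $z\in C$ with $\Phi(z,y)+\langle y-z,z-x\rangle\ge0$ for all $y\in C$; see [14, 15]. Thus $I+M$ is onto, and $M$ is maximal monotone. If $Tx+Mx$ contains a vector of norm at most $\varepsilon/2$, then $x$ is an $\varepsilon$-solution.

**Lemma 2.1.** *Let $\alpha:H\to\mathbb R$ be positively homogeneous of degree $p>1$.*

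1. *If $\alpha$ is lower semicontinuous for the weak topology (that is, along nets, as in [2]), then $\alpha(z)\ge-\rho\|Pz\|^p$ for some $\rho>0$ and some orthogonal projection $P$ of finite rank.*
2. *If $p>2$ and $\langle Tx-Ty,x-y\rangle\ge\alpha(x-y)$ on $C$, then $T$ is monotone.*

*Proof.* Since $\alpha(0)=0$, the weakly open set $\{\alpha>-1\}$ contains a set $\{z:\|Pz\|<r\}$ with $P$ of finite rank. Hence $\alpha(z)>-t^{-p}$ whenever $t>0$ and $t\|Pz\|<r$. This gives (1) with $\rho=r^{-p}$. For (2), divide $[x,y]$ into $n$ equal parts and add the inequalities. We get $\langle Tx-Ty,x-y\rangle\ge n^{2-p}\alpha(x-y)\to0$. □

*Definition 2.2.* A *mixed point* of a set-valued mapping $F$ is a random pair $(y,f)$ with finitely many values, all satisfying $f\in Fy$.

The laws of our mixed points are computed deterministically, so expectations are only a notation for convex combinations. If $(y',f')$ is an independent copy of $(y,f)$, then
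$$\mathbb E\langle f,y-\mathbb Ey\rangle=\tfrac12\,\mathbb E\langle f-f',y-y'\rangle.\tag{2.1}$$

The next lemma says that a subspace of small dimension can be searched at almost no cost. It combines Tseng's iteration [16], the Hölder estimate of [3], and cutting planes with certificates [17]. A similar combination for min-max problems appears in [18].

**Lemma 2.3.** *Let $T:C\to H$ satisfy the first inequality in (1.3), and let $M'$ be a known maximal monotone operator with domain in $C$. Suppose that $\langle f-f',y-y'\rangle\ge-1$ on the graph of $F=T+M'$. Let $\Sigma$ be a subspace of finite dimension $d$, let $\sigma>0$ and $0<\tau\le1$, and put $L=\tau^{(\nu-1)/(1+\nu)}$. With*
$$O\big((d+1)(1+\sigma^2\tau^{-2/(1+\nu)})\log(2/\tau)\big)$$
*evaluations of $T$, one can find a mixed point of $F$ such that*
$$\mathbb E\langle f,y-z\rangle+\frac{\mathbb E\|f\|^2}{20L}\le\tau\Big(1+\frac{\operatorname{dist}(z,\Sigma)^2}{\sigma^2}\Big),\quad\forall z\in\mathbb B.\tag{2.2}$$

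*Proof.* Note that $1\le L\le1/\tau$. Starting from $x_0=\zeta\in\Sigma\cap\mathbb B$, define
$$y_t=\Big(I+\frac{M'}{2L}\Big)^{-1}\Big(x_t-\frac{TP_Cx_t}{2L}\Big),\qquad e_t=Ty_t-TP_Cx_t,$$
$$f_t=2L(x_t-y_t)+e_t,\qquad x_{t+1}=x_t-\frac{f_t}{2L},$$
where $P_C$ is the metric projection. Then $f_t\in Fy_t$. With $r=\|x_t-y_t\|$, we have $\|e_t\|^2\le r^{2\nu}\le L^2r^2+L\tau$, and so $\|f_t\|^2\le10L^2r^2+2L\tau$. For every $z\in H$,
$$L\big(\|x_t-z\|^2-\|x_{t+1}-z\|^2\big)=\langle f_t,y_t-z\rangle+Lr^2-\frac{\|e_t\|^2}{4L}\ge\langle f_t,y_t-z\rangle+\frac{\|f_t\|^2}{20L}-\frac\tau2.$$
Let $\mathbb E_\zeta$ denote the uniform average over $n=\lceil L\sigma^2/\tau\rceil$ steps. Then
$$\mathbb E_\zeta\langle f,y-z\rangle+\frac{\mathbb E_\zeta\|f\|^2}{20L}\le\frac Ln\|\zeta-z\|^2+\frac\tau2.\tag{2.3}$$
Taking $z=\mathbb E_\zeta y$ and using (2.1) gives $\|\mathbb E_\zeta f\|\le10L$.

Let $\Pi$ be the projection onto $\Sigma$ and put $g_\zeta=\Pi\,\mathbb E_\zeta f$. Applying (2.3) at $\zeta+(I-\Pi)z$ shows that its left side at $z$ is at most
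$$\tau\sigma^{-2}\operatorname{dist}(z,\Sigma)^2+\tau/2+\langle g_\zeta,\zeta-\Pi z\rangle.\tag{2.4}$$
If we meet a point with $g_\zeta=0$, we are done. Otherwise put $K_0=\Sigma\cap\mathbb B$, let $\zeta_i$ be the centroid of $K_i$, and set
$$K_{i+1}=\{\xi\in K_i:\langle g_{\zeta_i},\zeta_i-\xi\rangle\ge0\}.$$
By Grünbaum's inequality [19], a half-space bounded by a hyperplane through the centroid contains at most the fraction $1-1/e$ of the volume. Put $\kappa=\tau/(40L)$. After $O(d\log(2/\tau))$ cuts, the remaining volume is less than $\kappa^d\operatorname{vol}K_0$.

For each $\xi\in K_0$, some point of $(1-\kappa)\xi+\kappa K_0$ has then been cut off. Hence $\min_i\langle g_{\zeta_i},\zeta_i-\xi\rangle\le20L\kappa=\tau/2$. By the minimax theorem, there are convex weights $\lambda_i$ with $\sum_i\lambda_i\langle g_{\zeta_i},\zeta_i-\xi\rangle\le\tau/2$ for all $\xi\in K_0$. By (2.4), the mixture of the runs with these weights satisfies (2.2). □

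*Definition 2.4* (see [8]). A *discrete Brouwer function* is a map $b:\{1,\dots,n\}^k\to\{0,\pm e_1,\dots,\pm e_k\}$ such that $z+b(z)\in\{1,\dots,n\}^k$ for all $z$, and no two vertices of a unit cell have opposite nonzero values. Here $e_1,\dots,e_k$ is the standard basis. Every such function has a zero.

**Lemma 2.5** (see [8, Theorem 2.2]). *Let $q_k(n)$ be the least number of queries with which a randomized algorithm finds a zero of every discrete Brouwer function with probability at least $1/2$. Then $q_k(n)\ge cn^{k-1}$ for large $n$, and $q_k(n)\to\infty$.*

The bound in [8] concerns the expected number of queries. It gives this form by repetition, since one query verifies a zero. For $k=1$ the lemma is elementary: the unique zero can be anywhere, and $q$ queries allow only $3^q$ outputs for each choice of the random bits.

Extend $b$ to $\mathbb Z^k$ by composing it with the nearest point map onto $\{1,\dots,n\}^k$. For a mesh size $h>0$ and $u\in\mathbb R^k$, put $\varphi_z(u)=\prod_i(1-|u_i/h-z_i|)_+$. Call $z$ *active at $u$* if $\varphi_z(u)>0$. The active points are vertices of a single cell, and $\sum_z\varphi_z(u)=1$. Regarding $\varphi=(\varphi_z)$ as an $\ell_2$-valued map, we have
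$$\|\varphi(u)\|\le1,\qquad\|\varphi(u)-\varphi(u')\|\le c\min\{1,\|u-u'\|/h\}.\tag{2.5}$$

**Lemma 2.6.** *Let $t_z\ge0$ vanish unless $z$ is active at $u$, and put $g=-\sum_zt_zb(z)$. Then $\langle g,u\rangle\ge-nh\sum_zt_z$. If no active point is a zero of $b$, then $\|g\|\ge k^{-1/2}\sum_zt_z$.*

*Proof.* Let $z$ be active. If $b(z)=e_i$, then $z_i\le n-1$ and $u_i<nh$. If $b(z)=-e_i$, then $z_i\ge2$ and $u_i>0$. This proves the first claim. In the second case there is no cancellation, so the $\ell_1$ norm of $g$ equals $\sum_zt_z$. □

## 3. Main Results

We begin with the upper bound. It includes a parameter $\rho$, which is needed for Theorem 3.3.

**Theorem 3.1.** *Let $k\ge1$, $1<p\le2$, and $0<\nu\le1$. Let $\varepsilon>0$ be small enough in terms of $k,p,\nu$, and let $1\le\rho\le1/\varepsilon$. Suppose that, for all $x,y\in C$,*
$$\|Tx-Ty\|\le\|x-y\|^\nu,\qquad\langle Tx-Ty,x-y\rangle\ge-\rho\|P(x-y)\|^p.$$
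*Then a deterministic method, given $\rho$, finds $y\in C$ and $r\in Ty+My$ with $\|r\|=\tilde O(\varepsilon)$. The number of evaluations is*
$$\tilde O\Big(\max_h\ h^{1-k}\big(1+(\rho h^p)^{2\nu/(1+\nu)}\varepsilon^{-2}\big)\Big),\qquad h\in\big\{(\varepsilon/\rho)^{1/p},\ (\varepsilon/\rho)^{1/(p-1)}\big\}.\tag{3.1}$$

*Proof.* The proof has six steps. For a positive operator $G$ and a random vector $y$, we write $\|z\|_G^2=\langle Gz,z\rangle$ and $[y]_G^2=\mathbb E\|y\|_G^2$.

*Step 1. The scheme.*

Let $h_0$ be the largest integer power of $2$ with $\rho h_0^p\le\varepsilon$, and put $h_j=2^{-j}h_0$. Let $m\ge0$ be the least index with $\rho h_m^{p-1}\le\varepsilon$. Let $J\ge m$ be the least index with $\rho h_J^p\le\varepsilon^{1+1/\nu}$. Set
$$\ell=J+1,\qquad\theta=10^{-4}k^{-2}\ell^{-3},\qquad\beta=6k\ell,$$
$$\tau_j=\rho h_j^p,\qquad E_j=\tau_j/\theta,\qquad\Lambda_j=E_j/h_j^2,\qquad\sigma_j=E_j/\varepsilon.$$
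Then $\ell=O(\log(1/\varepsilon))$, $\sigma_0\ge1$, $E_j\le E_{j-1}\le4E_j$, and $\theta\beta^2\le0.0036/\ell$. The sequence $\Lambda_j$ is nondecreasing, and $\Lambda_jh_j$ is decreasing.

Let $Q=[-2,2]^k$, $\Gamma_j=Q\cap h_j\mathbb Z^k$, and $\kappa=\min\{1/4,\sigma_J^2/|\Gamma_J|\}$. We write $|\cdot|_1$ for the $\ell_1$ norm on $\mathbb R^k$, and $(x\otimes x)z=\langle x,z\rangle x$. We define maps $x_j:Q\to C$ recursively. For $v\in Q$, put $c_0(v)=v$ and $G_0(v)=\sigma_0^{-2}I$. For $j\ge1$, put
$$\begin{aligned}
\Lambda_jc_j(v)&=\Lambda_{j-1}c_{j-1}(v)+(\Lambda_j-\Lambda_{j-1})Px_{j-1}(v),\\
\omega_j(v,w)&=\big(e^{-\theta|v-w|_1/h_j}-\kappa\big)_+,\\
G_j(v)&=\Big(\sigma_j^2I+\sum_{w\in\Gamma_{j-1}}\omega_j(v,w)\,x_{j-1}(w)\otimes x_{j-1}(w)\Big)^{-1}.
\end{aligned}\tag{3.2}$$
For $j\ge0$, define
$$F_{j,v}\,y=Ty+My+\Lambda_j(Py-c_j(v))+\sum_{i=0}^jE_iG_i(v)y,\qquad D_j(v)=\sum_{i=0}^jG_i(v).$$
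The operator $F_{j,v}-T$ is maximal monotone. For $t\ge0$ we have
$$\rho t^p\le\theta\Lambda_jt^2+\tau_j,\tag{3.3}$$
so $\langle f-f',y-y'\rangle\ge-\tau_j$ on the graph of $F_{j,v}$.

Let $\Sigma_j(v)$ be the span of the vectors $x_{j-1}(w)$ with $\omega_j(v,w)>0$, and let $\Sigma_0(v)=\{0\}$. On the orthogonal complement of $\Sigma_j(v)$, the operator $G_j(v)$ equals $\sigma_j^{-2}I$. Thus $\sigma_j^{-2}\operatorname{dist}(z,\Sigma_j(v))^2\le\|z\|_{G_j(v)}^2$.

For $v\in\Gamma_j$, Lemma 2.3 with $(\Sigma,\sigma,\tau)=(\Sigma_j(v),\sigma_j,\tau_j)$ therefore gives a mixed point $(y,f)=(y_{j,v},f_{j,v})$ of $F_{j,v}$ such that
$$\mathbb E\langle f,y-z\rangle+\frac{\mathbb E\|f\|^2}{20L_j}\le\theta E_j\big(1+\|z\|_{G_j(v)}^2\big),\quad\forall z\in\mathbb B,\tag{3.4}$$
where $L_j=\tau_j^{(\nu-1)/(1+\nu)}$. Put $x_j(v)=\mathbb Ey_{j,v}$, and extend $x_j$ to $Q$ by multilinear interpolation on the cells of $\Gamma_j$. These objects are defined at every grid point, but the method computes them only when they are needed.

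*Step 2. A comparison inequality.*

Let $v,v'\in Q$ and $t=\theta|v-v'|_1/h_i$. We have $\omega_i(v',w)+\kappa\le e^t(\omega_i(v,w)+\kappa)$. Since $\|x_{i-1}(w)\|\le1$ and $\kappa|\Gamma_{i-1}|\le\sigma_i^2$, it follows that $G_i(v')^{-1}\le e^tG_i(v)^{-1}$. By symmetry,
$$e^{-t}G_i(v)\le G_i(v')\le e^tG_i(v).\tag{3.5}$$
This is trivially true for $i=0$ as well.

Now let $|v-v'|_1\le kh_j$, $f\in F_{j,v}y$, and $f'\in F_{j,v'}y'$. We claim that
$$\begin{aligned}\frac2{E_j}\langle f-f',y-y'\rangle\ge{}&\frac{(1-2\theta)\|P(y-y')\|^2-\|c_j(v)-c_j(v')\|^2}{h_j^2}\\&+\|y-y'\|_{D_j(v)}^2-2\theta\big(1+\|y'\|_{D_j(v)}^2\big).\end{aligned}\tag{3.6}$$
By (3.3), the terms $T+M$ contribute at least $-\theta\Lambda_j\|P(y-y')\|^2-\theta E_j$ to the inner product. The term containing $\Lambda_j$ contributes at least $\frac12\Lambda_j(\|P(y-y')\|^2-\|c_j(v)-c_j(v')\|^2)$.

For $i\le j$, put $G=G_i(v)$ and note that $t\le\theta kh_j/h_i\le1$. By (3.5),
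$$\begin{aligned}\langle G_i(v)y-G_i(v')y',y-y'\rangle&\ge\|y-y'\|_G^2-(e^t-1)\|y'\|_G\|y-y'\|_G\\&\ge\tfrac12\|y-y'\|_G^2-2t^2\|y'\|_G^2.\end{aligned}$$
Moreover, $E_i\ge E_j$ and $2t^2E_i\le2\theta^2k^2h_j^2\Lambda_i\le\theta E_j$. Adding all contributions proves (3.6).

*Step 3. For $0\le j\le J$, the following statements hold, with Lipschitz constants taken with respect to $|\cdot|_1$:*

1. *$[y_{j,v}]_{D_j(v)}\le6k(j+1)\le\beta$ for $v\in\Gamma_j$;*
2. *$\|Px_j-Px_{j-1}\|\le7kh_j$ on $Q$, if $j\ge1$;*
3. *$c_j$ is $(1+j/\ell)$-Lipschitz, and $Px_j$ is $(1+(j+1)/\ell)$-Lipschitz;*
4. *$\mathbb E\|P(y_{j,v}-x_j(v))\|^2\le4h_j^2$ for $v\in\Gamma_j$.*

Both constants in (3) are at most $2$. We argue by induction on $j$. For $j=0$, statement (1) follows from $\sigma_0\ge1$.

Let $j\ge1$ and $v\in\Gamma_j$. Choose $w\in\Gamma_{j-1}$ with $|v-w|_1\le kh_j$. Take $(y,f)=(y_{j,v},f_{j,v})$ and $(y',f')=(y_{j-1,w},f_{j-1,w})$ to be independent, and put $x'=\mathbb Ey'$. Since $\omega_j(v,w)\ge1/2$, we have $G_j(v)^{-1}\ge\frac12x'\otimes x'$. Testing this inequality on $G_j(v)x'$ gives $\|x'\|_{G_j(v)}^2\le2$. Define
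$$U^2=h_{j-1}^{-2}\,\mathbb E\|P(y-y')\|^2,\quad X=[y-y']_{D_{j-1}(v)},\quad Y=[y']_{D_{j-1}(v)},\quad Z=[y]_{G_j(v)}.$$
By (3.5) and the induction hypothesis, $Y\le e^{\theta k/2}\,6kj\le6kj+1\le\beta$.

By (3.2), there is $\tilde f\in F_{j-1,v}y$ such that
$$f=\tilde f+(\Lambda_j-\Lambda_{j-1})P(y-x_{j-1}(v))+E_jG_j(v)y.$$
Pair the last two terms with $y-y'$ and take expectations. By independence, $y'$ can be replaced by $x'$. The first of these terms gives at least
$$-\tfrac14\Lambda_j\|P(x_{j-1}(v)-x')\|^2\ge-k^2E_j,$$
and the second gives at least $\frac12E_j(Z^2-2)$. Apply (3.6) at level $j-1$ to $\tilde f$ and $f'$, noting that $\|c_{j-1}(v)-c_{j-1}(w)\|\le kh_{j-1}$. We obtain
$$\frac2{E_{j-1}}\mathbb E\langle f-f',y-y'\rangle\ge(1-2\theta)U^2+X^2+\frac{Z^2}4-3k^2-2-2\theta(1+Y^2).$$

On the other hand, (3.5) gives $\|\mathbb Ey\|_{G_{j-1}(w)}^2\le2(X+Y)^2$. Using (3.4) at both levels, we get
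$$\begin{aligned}\mathbb E\langle f-f',y-y'\rangle&=\mathbb E\langle f,y-x'\rangle+\mathbb E\langle f',y'-\mathbb Ey\rangle\\&\le3\theta E_j+\theta E_{j-1}(1+4X^2+4Y^2).\end{aligned}$$
The two estimates imply
$$(1-2\theta)U^2+(1-8\theta)X^2+Z^2/4\le3k^2+2+10\theta(1+Y^2)\le6k^2.$$
Hence $X^2+Z^2\le24k^2$ and $U\le5k/2$. It follows that
$$[y]_{D_j(v)}\le\big((X+Y)^2+Z^2\big)^{1/2}\le Y+5k\le6k(j+1),$$
which is (1). Also,
$$\|P(x_j(v)-x_{j-1}(v))\|\le Uh_{j-1}+2kh_j\le7kh_j.$$
This extends from $\Gamma_j$ to $Q$, because both maps are multilinear on the cells of $\Gamma_j$. Thus (2) holds.

It remains to prove (3) and (4), now for any $j\ge0$. The assertion about $c_j$ is clear for $j=0$. For $j\ge1$ it holds because $c_j$ is a convex combination of $c_{j-1}$ and $Px_{j-1}$.

Let $v,v'\in\Gamma_j$ with $|v-v'|_1\le h_j$, and take the corresponding mixed points $(y,f)$ and $(y',f')$ to be independent. By (1), (3.4), and (3.5),
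$$\mathbb E\langle f-f',y-y'\rangle\le2\theta E_j(1+2\beta^2),\qquad[y']_{D_j(v)}^2\le2\beta^2.$$
Hence (3.6) yields
$$\frac{\mathbb E\|P(y-y')\|^2}{h_j^2}\le\frac{(1+j/\ell)^2+18\theta\beta^2}{1-2\theta}\le\Big(1+\frac{j+1}\ell\Big)^2.$$
The case $v=v'$ gives (4). The case of adjacent vertices bounds the difference quotients of $Px_j$ along the edges. Each partial derivative of a multilinear interpolant is a convex combination of such quotients, so (3) follows.

*Step 4. The map $g_m$ defined below has a zero that can be found by bisection.*

Put $g_j=\Lambda_j(c_j-Px_j):Q\to\mathbb R^k$. By (3.2) and Step 3,
$$g_j-g_{j-1}=\Lambda_jP(x_{j-1}-x_j),\qquad\|g_j-g_{j-1}\|\le7k\Lambda_jh_j.\tag{3.7}$$
Therefore $\|g_m(v)/\Lambda_0-v\|\le1+7k\ell h_0<2$ for small $\varepsilon$. So $g_m$ has no zero on $\partial Q$, and its Brouwer degree on $Q$ is $1$.

We use divide and conquer as in [6, 7]. Split the current cube into $2^k$ equal cubes, and compute $g_m$ at the points of $\Gamma_m$ on their boundaries. By multilinearity, this determines $g_m$ on those boundaries. If it has a zero there, stop. Otherwise continue with a cube of nonzero degree.

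At the latest, we reach a cell of $\Gamma_m$. On that cell $g_m$ is known and has a zero. All points of $\Gamma_m$ used in this search lie on $O(\log(1/\varepsilon))$ hyperplanes parallel to the faces of $Q$.

*Step 5. The output.*

Let $v\in\Gamma_m\subset\Gamma_J$ be a vertex of a cell containing the zero. The map $g_m$ is $4\Lambda_m$-Lipschitz, and $\Lambda_mh_m\le\varepsilon/\theta$. Thus $\|g_m(v)\|\le4k\varepsilon/\theta$. By (3.7), $\|g_J(v)\|=\tilde O(\varepsilon)$.

Compute $(y,f)=(y_{J,v},f_{J,v})$. Then
$$r=f+g_J(v)-\Lambda_JP(y-x_J(v))-\sum_{i=0}^JE_iG_i(v)y\ \in\ Ty+My.$$
We show that each term is $\tilde O(\varepsilon)$ in root mean square. Taking $z=\mathbb Ey$ in (3.4) and using (2.1) gives
$$\mathbb E\|f\|^2\le20L_J\tau_J(3/2+\beta^2)=\tilde O\big(\tau_J^{2\nu/(1+\nu)}\big)=\tilde O(\varepsilon^2).$$
By Step 3(4), the third term has root mean square at most $2\Lambda_Jh_J\le2\varepsilon/\theta$. Since $G_i(v)\le\sigma_i^{-2}I$, we have $\|E_iG_i(v)y\|\le\varepsilon\|y\|_{G_i(v)}$. So the last term has root mean square at most $\varepsilon\sqrt\ell\,\beta$. We output the value of $(y,r)$ for which $\|r\|$ is least.

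*Step 6. The number of evaluations.*

Put $R=\theta^{-1}\log(1/\kappa)=\tilde O(1)$. Then $\dim\Sigma_j(v)\le(2R+1)^k$. By Lemma 2.3, one mixed point at level $j$ costs
$$\tilde O\big(1+\tau_j^{2\nu/(1+\nu)}\varepsilon^{-2}\big)$$
evaluations.

To form $F_{j,v}$, we need $x_i(w)$ only for $i<j$ and for $w\in\Gamma_i$ within sup-distance $Rh_i$ of $v$. Iterating this and summing a geometric series, we see that all level $i$ points on which $(j,v)$ depends lie within distance $2Rh_i$ of $v$.

Hence Step 4 uses $\tilde O(h_i^{1-k})$ points at each level $i\le m$, and Step 5 uses $\tilde O(1)$ further points at each level. Points at levels above $m$ obey the same cost bound as those at level $m$. The total is therefore
$$\tilde O\Big(\sum_{i=0}^mh_i^{1-k}\big(1+\tau_i^{2\nu/(1+\nu)}\varepsilon^{-2}\big)\Big).$$
Each summand is a sum of two powers of $h_i$. Since $h_0\asymp(\varepsilon/\rho)^{1/p}$ and $h_m\asymp(\varepsilon/\rho)^{1/(p-1)}$, we obtain (3.1). □

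The next theorem is the principal result.

**Theorem 3.2.** *Let $k\ge1$, $1<p\le2$, and $0<\nu\le p-1$, and define $\gamma$ by (1.5). For all sufficiently small $\varepsilon$, the following statements hold.*

1. *For all $H,C,\Phi,P$ as above, a deterministic method finds an $\varepsilon$-solution for every $T\in\mathcal T(k,p,\nu)$ with $\tilde O(\varepsilon^{-\gamma})$ evaluations.*
2. *Let $H$ be infinite-dimensional, $C=\mathbb B$, and $\Phi\equiv0$. Suppose that a randomized method makes at most $q$ evaluations and, for every $T\in\mathcal T(k,p,\nu)$, finds an $\varepsilon$-solution with probability at least $2/3$. Then $q\ge c\,\varepsilon^{-\gamma}$ for a constant $c>0$.*

*Proof.* Take $\rho=1$ in Theorem 3.1. Since $\nu\le p-1$, we have $h^{2\nu p/(1+\nu)}\ge\varepsilon^2$ at both values of $h$ in (3.1). So (3.1) is $\tilde O(\max_h\varepsilon^{-2}h^{k_*-k})=\tilde O(\varepsilon^{-\gamma})$. Replacing $\varepsilon$ by $\varepsilon$ divided by a power of $\log(1/\varepsilon)$ proves (1).

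For (2), note that (1.4) now reads $\langle Tx,x\rangle+\|Tx\|\le\varepsilon$. We hide each value of a discrete Brouwer function at the end of its own chain of unknown directions.

*Step 1. The construction.*

Let $\delta=2^{-k}/10$ and let $a>0$ be small. Choose $h$ with
$$a^{1/(p-1)}\le h\le(\delta a)^{1/p},\tag{3.8}$$
and put
$$s=h^{p/(1+\nu)},\qquad N=\lfloor s^{2\nu}/a^2\rfloor,\qquad n=\lfloor\delta/h\rfloor,\qquad\kappa=\frac{\delta}{3(N+1)}.$$
Since $\nu\le p-1$, we have $s\le h$ and $a\le h^{p-1}\le s^\nu$. In particular, $N\ge1$.

Let $b$ be a discrete Brouwer function on $\{1,\dots,n\}^k$. Let $\mathcal Z$ be the finite set of lattice points that are active at some $u$ with $\|u\|\le1$. Choose orthonormal vectors $v_{z,i}\in\ker P$ for $z\in\mathcal Z$ and $1\le i\le N$. For $x\in\mathbb B$, write $u=Px$, $w_{z,i}=\langle x,v_{z,i}\rangle$, and $w_{z,N+1}=0$.

For arrays $\lambda=(\lambda_{z,i})$ with $z\in\mathcal Z$ and $1\le i\le N+1$, define
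$$(W\lambda)_{z,i}=\sum_{l\le i}\lambda_{z,l},\qquad\mu_z=(W\lambda)_{z,N+1},\qquad K=\{\lambda\ge0:\|\mu\|\le2\}.$$
All norms here are Euclidean. We have $\|\lambda\|\le2$ on $K$, and $\langle W\lambda,\lambda\rangle=\frac12(\|\lambda\|^2+\|\mu\|^2)$ for every $\lambda$. So there is a unique $\lambda=\lambda(x)\in K$ such that
$$\langle W\lambda-\xi,\lambda'-\lambda\rangle\ge0,\quad\forall\lambda'\in K,\qquad\text{where }\ \xi_{z,i}=\frac{w_{z,i}}s+\varphi_z(u)-3\kappa i.\tag{3.9}$$
Define
$$\tilde Tx=s^\nu\sum_z\sum_{i\le N}\lambda_{z,i}v_{z,i}-a\sum_z\lambda_{z,N+1}b(z).\tag{3.10}$$

A positive coordinate of $\lambda$ can be decreased without leaving $K$. Hence $\lambda_{z,i}>0$ implies $(W\lambda)_{z,i}\le\xi_{z,i}$. This gives
$$\lambda_{z,N+1}\le\varphi_z(u),\tag{3.11}$$
and also the first of the following rules.

- (R1) If $z$ is not active and $|w_{z,i}|\le\kappa s$, then $\lambda_{z,i}=0$.
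- (R2) If $|w_{z,i}|\le\kappa s$ and $|w_{z,i+1}|\le\kappa s$, then $\lambda_{z,i+1}=0$.

For (R2), observe that $(W\lambda-\xi)_{z,i+1}-(W\lambda-\xi)_{z,i}\ge\kappa>0$. If $\lambda_{z,i+1}$ were positive, moving mass from $(z,i+1)$ to $(z,i)$ would contradict (3.9).

*Step 2. $\tilde T/c_0\in\mathcal T(k,p,\nu)$ for a constant $c_0$ depending only on $k$.*

Let $\Delta$ denote the difference between the values at two points. Adding two instances of (3.9) gives
$$\tfrac12\big(\|\Delta\lambda\|^2+\|\Delta\mu\|^2\big)\le\langle\Delta w,\Delta\lambda\rangle/s+\langle\Delta\varphi,\Delta\mu\rangle,$$
and hence
$$\|\Delta\lambda\|^2\le2\langle\Delta w,\Delta\lambda\rangle/s+\|\Delta\varphi\|^2.\tag{3.12}$$
By (2.5) and $s\le h$, we obtain $\|\Delta\lambda\|\le c\min\{1,\|\Delta x\|/s\}$. By (3.11), the last sum in (3.10) has at most $2^k$ nonzero terms, so $\|P\Delta\tilde T\|\le ca\|\Delta\lambda\|$. Thus
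$$\|\Delta\tilde T\|\le cs^\nu\|\Delta\lambda\|\le c\|\Delta x\|^\nu.$$

Put $t=\|\Delta u\|/h$. Using (3.12), $s^{1+\nu}=h^p$, and $a\le h^{p-1}$, we get
$$\langle\Delta\tilde T,\Delta x\rangle\ge h^p\big(\tfrac12\|\Delta\lambda\|^2-c\min\{1,t\}^2-ct\|\Delta\lambda\|\big).$$
Since $\|\Delta\lambda\|\le4$, the right side is at least $-ch^p\min\{t,t^2\}\ge-c\|\Delta u\|^p$.

*Step 3. If $\langle\tilde Tx,x\rangle+\|\tilde Tx\|\le\delta a$, then some point active at $Px$ is a zero of $b$.*

Taking $\lambda'=0$ in (3.9) gives $\langle\xi,\lambda\rangle\ge0$. Therefore $\langle w,\lambda\rangle/s\ge-\langle\varphi,\mu\rangle\ge-2$. By Lemma 2.6, (3.8), and (3.11),
$$\langle\tilde Tx,x\rangle\ge-2h^p-anh\ge-3\delta a.$$
So $\|\tilde Tx\|\le4\delta a$. The Cauchy–Schwarz inequality now yields
$$\sum_z(\mu_z-\lambda_{z,N+1})^2\le N(4\delta a/s^\nu)^2\le16\delta^2.\tag{3.13}$$
Together with (3.11), this shows that $\|\mu\|\le1+4\delta<2$. Hence each $\lambda_{z,N+1}$ can be increased within $K$, and (3.9) gives $\mu_z\ge\xi_{z,N+1}=\varphi_z(u)-\delta$.

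By (3.13), $\lambda_{z,N+1}\ge\varphi_z(u)-5\delta$. Summing over the active points, we get $\sum_z\lambda_{z,N+1}\ge1/2$. If none of them were a zero of $b$, Lemma 2.6 would give $\|\tilde Tx\|\ge a/(2\sqrt k)>4\delta a$, a contradiction.

*Step 4. Simulation.*

Set $a=c_0\varepsilon/\delta$. We turn the given method into an algorithm for finding a zero of $b$, using random directions as in [20]. Choose $(v_{z,i})$ uniformly among the orthonormal families in a fixed $d$-dimensional subspace of $\ker P$. Keep counters $t_z$, initially $0$.

When the method asks for $Tx$, replace $t_z$ by $\min\{t_z+1,N+1\}$ for each $z$ active at $Px$. The vectors $v_{z,i}$ with $i\le t_z$ are called *revealed*. We query $b(z)$ when $t_z$ first reaches $N+1$. Solve (3.9) with $K$ replaced by
$$K\cap\{\lambda:\lambda_{z,i}=0\text{ for }i>t_z\},\tag{3.14}$$
and answer with (3.10) divided by $c_0$. This answer uses only revealed vectors and queried values of $b$.

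Call the request *good* if $|\langle x,v_{z,i}\rangle|\le\kappa s$ for every vector not revealed before the request. In that case, (R1) and (R2) show that the true $\lambda(x)$ lies in (3.14). By uniqueness, the answer is then exactly $\tilde Tx/c_0$.

Conditionally on the past of the simulation, each unrevealed vector is uniform on the unit sphere of a subspace of dimension at least $d-|\mathcal Z|N$. By Markov's inequality, the probability that some request is not good is at most
$$\frac{q|\mathcal Z|N}{(d-|\mathcal Z|N)\kappa^2s^2}.$$
This is less than $1/6$ for large $d$.

At the end, query $b$ at the points active at the projection of the output. By Step 3, we find a zero with probability at least $1/2$. Each request increases at most $2^k$ counters, so we have made at most $2^kq/(N+1)+2^k$ queries. By Lemma 2.5, for small $\varepsilon$,
$$q\ge(N+1)\big(2^{-k}q_k(n)-1\big)\ge c\,\varepsilon^{-2}h^{k_*-k}.$$
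Taking the better of the two endpoints in (3.8) proves (2). □

The inequality in (1.3) says more than that $T$ is monotone in the directions of $\ker P$. If $T:H\to H$ is nonexpansive and $\langle Tx-Ty,x-y\rangle\ge0$ whenever $Px=Py$, then comparison with the point $Px+(I-P)y$ gives
$$\langle Tx-Ty,x-y\rangle\ge-2\|P(x-y)\|\,\|x-y\|.\tag{3.15}$$
For $k\ge3$, this weaker property doubles the exponent.

**Theorem 3.3.** *Let $k\ge1$. Both statements of Theorem 3.2 hold for the class of nonexpansive mappings $T:C\to H$ satisfying (3.15), with $\gamma=\max\{k,2k-2\}$.*

*Proof.* The mapping $(T+\varepsilon I)/2$ satisfies the hypotheses of Theorem 3.1 with $p=2$, $\nu=1$, and $\rho=1/\varepsilon$. Apply that theorem to this mapping and $\Phi/2$. We obtain an $\tilde O(\varepsilon)$-solution of the original problem. The two values of $h$ in (3.1) are $\varepsilon$ and $\varepsilon^2$, so the cost is $\tilde O(\varepsilon^{-k}+\varepsilon^{2-2k})$.

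For $k=1$, the lower bound follows from Theorem 3.2, since the class contains $\mathcal T(1,2,1)$. Let $k\ge2$. Identify a $2k$-dimensional subspace of $\ker P$ with $\mathbb C^k$. Let $w$ be the component of $x$ in that subspace, and let $u=Px$. For small $a>0$, put $r=1/(4k)$, $h=a^2$, $n=\lfloor r/(64h)\rfloor$, and
$$\psi(u)=(re^{\mathrm iu_j/a})_{j\le k},\qquad\chi(x)=\big(1-4\|w-\psi(u)\|/r\big)_+.$$
On the open set where $\|w-\psi(u)\|<r/2$, define $\hat u_j=u_j+a\operatorname{Arg}(w_je^{-\mathrm iu_j/a})$. Locally, $\hat u$ depends only on $w$ and is $(2a/r)$-Lipschitz. Set
$$\tilde Tx=a(w-\psi(u))-a\chi(x)\sum_z\varphi_z(\hat u)b(z),$$
where the second term is $0$ when $\chi(x)=0$.

The functions $a\psi$, $a\chi$, and $a\varphi(\hat u)$ have local Lipschitz constants bounded in terms of $k$. Hence $\tilde T/c_0$ is nonexpansive on $H$ for some $c_0=c_0(k)$. If $\Delta u=0$, then $\langle\Delta\tilde T,\Delta x\rangle=a\|\Delta w\|^2\ge0$. Thus $\tilde T/c_0$ satisfies (3.15).

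By Lemma 2.6, for small $a$,
$$\langle\tilde Tx,x\rangle\ge-a\big(kr^2/4+nh+\pi\sqrt k\,a\big)\ge-3ar/32.$$
Take $a=32c_0\varepsilon/r$. An $\varepsilon$-solution for $\tilde T/c_0$ then satisfies $\|\tilde Tx\|\le ar/8$. This gives $\chi(x)\ge1/2$ and $\|\sum_z\varphi_z(\hat u)b(z)\|\le r/4<k^{-1/2}$. By Lemma 2.6, some point active at $\hat u$ is a zero of $b$.

Each evaluation of $\tilde T$ needs at most $2^k$ values of $b$. Lemma 2.5 therefore gives $q\ge cn^{k-1}\ge c\,\varepsilon^{2-2k}$. □

**Corollary 3.4.** *Let $1<p\le2$ and $\nu=p-1$. The optimal exponent for $\mathcal T(k,p,\nu)$ is*
$$\gamma=\max\Big\{\frac{k+1}p,\ \frac{k-1}{p-1}\Big\}.$$
*If $k\ge2p-1$, and in particular if $k\ge3$, the same exponent is already optimal for $H=\mathbb R^k$, $P=I$, $C=\mathbb B$, and $\Phi\equiv0$.*

*Proof.* Here $k_*=2p-1$, so the formula follows from (1.5). In $\mathbb R^k$, take $\tilde Tu=-a\sum_z\varphi_z(u)b(z)$ with $h=a^{1/(p-1)}$, $n=\lfloor\delta/h\rfloor$, and $\delta=2^{-k}/10$. This mapping is $(p-1)$-Hölder continuous with a constant depending only on $k$, so a fixed multiple of it satisfies (1.3).

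If $\langle\tilde Tu,u\rangle+\|\tilde Tu\|\le\delta a$, then $\|\tilde Tu\|\le2\delta a$, and Lemma 2.6 gives an active zero of $b$. With $a\asymp\varepsilon$, Lemma 2.5 gives the lower bound $c\,\varepsilon^{-(k-1)/(p-1)}$. □

**Corollary 3.5.** *In problem (1.2), let $A$ be inverse-strongly monotone and let $T$ satisfy (1.1), with $\eta(x,y)=-\eta(y,x)$ and $\alpha$ weakly lower semicontinuous of degree $1<p\le2$. Let $P$ be as in Lemma 2.1, of rank $k\ge1$. Suppose that each function $y\mapsto\langle Tx,\eta(y,x)\rangle$ is convex and has a subgradient $Vx$ at $y=x$, where $V$ is $\nu$-Hölder continuous and $0<\nu\le p-1$.*

*Then, given $P$ and the constants in these assumptions, $\tilde O(\varepsilon^{-\gamma})$ evaluations of $V+A$ produce $z\in C$ for which the left side of (1.2) is at least $-\varepsilon$ for all $y\in C$. Here $\gamma$ is given by (1.5), and the implied constant may also depend on the given constants. No sign condition on $\alpha$ is required.*

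*Proof.* We have $\langle Vx,y-x\rangle\le\langle Tx,\eta(y,x)\rangle$. Adding this to the inequality with $x$ and $y$ exchanged gives $\langle Vx-Vy,x-y\rangle\ge\alpha(x-y)$. Since $A$ is monotone and Lipschitz, a positive multiple of $V+A$ belongs to $\mathcal T(k,p,\nu)$. Apply Theorem 3.2(1) to that multiple and the same multiple of $\Phi$, and use the subgradient inequality once more. □

*Remark 3.6.* We close with the origin and the scope of these results.

(i) Accumulating regularizing terms is an idea known from [21], and the use of nearby solutions of a parametric problem is the idea of reduced basis methods [22]. To our knowledge, the scheme (3.2), its analysis in Steps 2 and 3 of Theorem 3.1, the construction (3.9)–(3.10), and the resulting exponents for $k\ge2$ are new.

(ii) The rank $k$ is fixed, and the logarithmic factors depend on it. We count evaluations only and make no claim about arithmetic cost. The fixed point constraints of [2] are not treated.

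(iii) For $p=2$, Theorem 3.2 covers every $\nu\in(0,1]$. For $p<2$ and $\nu>p-1$, Theorem 3.1 still gives an upper bound, but we do not claim that it is sharp.
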